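# Graphon Mean-Field Amplification: The Exact Cost of Reaching the Team Optimum by Neighbor Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling makes cooperative multi-agent reinforcement learning (MARL) cheap: each of $n$ agents looks at only $\kappa$ neighbors, drawn according to the interaction weights. We determine when such agents can match a centralized controller that knows the graphon. We introduce `GMFA`, a **G**raphon **M**ean-**F**ield **A**mplification policy for anonymous agents that do not know the graphon and whose memory does not grow with $n$. For any $\eta>0$, it uses $(1+\eta)\log n/\log(1+\kappa\lambda^2)$ preliminary sampling rounds. On every graphon with degrees bounded below, its optimality gap is then controlled by the eigenvalues of modulus less than $\lambda$. No smoothness, convexity, eigengap or connectivity is required.

The leading constant is exact. With $1-\eta$ in place of $1+\eta$, even a coordinator that pools all samples and has unlimited memory fails on a two-block graphon. For stable dynamics, $\Theta(\epsilon^{-2}\log n)$ samples per agent are therefore necessary and sufficient for a gap of $\epsilon$. The rate $1/\sqrt\kappa$ proposed by Anand et al. (2026) cannot be attained against the team optimum without preliminary rounds, and it is the optimal rate after $\log n$ of them.

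## 1 Introduction

Robot swarms, vehicle fleets and power grids consist of many agents that share an objective but influence one another unevenly. Graphon models assign a weight to each pair of agents, and let rewards and transitions depend on the weighted distribution of the other agents' states (Hu et al., 2023). A planner who knows the weights can give different roles to agents in different positions. The agents themselves rarely have this knowledge, and reading all $n$ states is expensive.

Anand, Hoffmann, Liaw and Wierman (2026) proposed a much lighter form of access. In their `GMFS` algorithm, each agent draws $\kappa$ neighbors in proportion to the weights, looks at their states, and applies a shared rule. They asked whether heterogeneity can be handled at a cost polylogarithmic in $n$. They stated a gap of $\tilde O(1/\sqrt\kappa)$ for a representative-agent value function and left lower bounds open.

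The team optimum is a harder benchmark. Suppose the agents fall into two hidden groups that should take opposite actions. At the start both groups see samples with the same law, so no agent can tell which action is its own. The only usable asymmetry is a random fluctuation of size $n^{-1/2}$. The agents must amplify it until their roles become visible, and then agree on one of several optimal plans. This leads to our question:

> *Can agents that see only sampled neighbors reach the centralized optimum on an unknown graphon, and exactly how many samples does this take?*

### 1.1 Contributions

The answer is governed by
$$T_\lambda:=\frac{\log n}{\log(1+\kappa\lambda^2)},\qquad \lambda\in(0,1].$$

- **`GMFA` Algorithm (§3).** We construct one shared finite-memory policy that works on all dense weight matrices at once. It uses no identifiers, designated leader or common randomness.
- **Optimality Guarantee (§4, §5).** After $(1+\eta)T_\lambda$ rounds, the policy matches the centralized optimum up to the effect of the eigenvalues below $\lambda$ (Theorem 4.1).
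- **Matching Lower Bound (§4, §5).** No policy achieves this in $(1-\eta)T_\lambda$ rounds, even with centralized processing of all samples (Theorem 4.2). The two bounds determine the minimax gap up to constants, for every discount factor (Corollary 4.3).

The main difficulty is that amplification lasts for order $\log n$ rounds. Two eigenvectors with slightly different growth rates end up separated by a power of $n$, and the faster one saturates the agents' memory before the slower one can be seen. We construct time-varying update rules that amplify a whole cluster of eigenvalues by the same total factor, at a rate arbitrarily close to the information-theoretic limit.

### 1.2 Related Literature

**Graphon Mean-Field MARL.** The closest work is Anand et al. (2026), which builds on Anand, Karmarkar and Qu (2025). We use its dynamics and sampling mechanism. Approximation results for heterogeneous control design policies from known interactions and agent positions (Hu et al., 2023; Jackson and Lacker, 2023; Mekkaoui and Pham, 2026). Zhang et al. (2023) learn equilibria of games with unknown graphons, using a central learner and a simulator. Hutchcroft et al. (2026) study how messages exchanged before play break ties in network coordination games.

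**Distributed Spectral Algorithms.** Kempe and McSherry (2004) compute eigenvectors by communicating with all neighbors. Becchetti et al. (2017, 2018) recover communities by averaging random signs, and our use of random signs follows them. Mallmann-Trenn et al. (2018) compute eigenvectors by asynchronous gossip in polylogarithmically many local rounds, with real-valued memory and bounds that depend on eigengaps and mixing. These works also cover sparse graphs. In the dense synchronous setting, we remove the gap conditions, use constant memory, and find the exact number of rounds.

**Sampling Dense Problems.** The optimum of a dense constraint problem can be estimated from the instance induced by $O(\epsilon^{-2})$ random variables (Bei and Wu, 2026; see also Bender and Krauthgamer, 2026). This requires reading the weights between chosen vertices, which neighbor sampling does not allow.

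**Other Related Work.** Our proofs use several known ideas.

- The quantity $\kappa\lambda^2$ is the signal-to-noise ratio of Kesten and Stigum (1966); see Evans et al. (2000).
- Complex products like (1) go back to Salem and Zygmund (1947).
- Abbe and Sandon (2015) cancel competing eigenvalues with polynomial factors.
- Our labels form a weak regularity partition in the spirit of Frieze and Kannan (1999).
- Agreement uses random radii (Linial and Saks, 1993) and randomly shifted rounding (Saks and Zhou, 1999).
- The comparison with a deterministic model follows Gast et al. (2012).
- Simchowitz et al. (2018) bound the geometric growth of information for a different oracle, matrix-vector products.

## 2 Preliminaries

**Notation.** Logarithms are natural, and $\mathrm{TV}$ is total variation distance. We write $|\cdot|_1$ for the sum of the absolute values of the entries of a vector or matrix, or of the coefficients of a polynomial.

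**Graphons.** Let $w$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. It may come from a graphon through $w_{ij}=W(i/n,j/n)$, or be the adjacency matrix of a graph. Put
$$d_i=\frac1n\sum_j w_{ij},\qquad \bar d=\frac1n\sum_i d_i,\qquad A_{ij}=\frac{w_{ij}}{nd_i},\qquad \mu_i=\frac{d_i}{n\bar d}.$$
The inner product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|$ and operator norms refer to $L^2(\mu)$, and $\|\cdot\|_1$ refers to $L^1(\mu)$. Since $\mu_iA_{ij}$ is symmetric, $A$ is self-adjoint with spectrum in $[-1,1]$. Define
$$\lambda_-(w)=\max\big(\{0\}\cup\{|x|:\ x\in\operatorname{spec}A,\ |x|<\lambda\}\big).$$
For a labeling $f$ of the agents, $\Pi_f$ is the orthogonal projection onto functions that are constant on its classes, and
$$\operatorname{cut}(f)=\sum_{i,j}\mu_iA_{ij}\mathbf 1\{f_i\ne f_j\}.$$

### 2.1 Problem Formulation

**Agent dynamics.** States and actions lie in finite sets $\mathcal S$ and $\mathcal A$. The neighborhood feature of agent $i$ is the distribution $g_i(t)=\sum_jA_{ij}\delta_{s_j(t)}$. Given the current states and actions, agents move independently according to $s_i(t+1)\sim P(\cdot\mid s_i(t),a_i(t),g_i(t))$.

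**Team objective.** For $\gamma\in(0,1)$ and an initial joint state $\mathbf s$, let
$$V^\pi(\mathbf s)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\frac1n\sum_i r(s_i(t),a_i(t),g_i(t)).$$
The benchmark $V^*(\mathbf s)$ is the supremum over all centralized policies that know $w$ and the entire history. We call $(\mathcal S,\mathcal A,P,r,\gamma)$ the *model*.

**Definition 2.1 (Sampling round).** Every agent displays a symbol from an alphabet $\mathcal M$. Each agent $i$ draws $\kappa$ indices from $A_{i\cdot}$ and receives the symbols displayed by those agents, but not their indices. All draws are independent.

**Definition 2.2 (Sampling policy).** A sampling policy with *warm-up* $T$ runs $T$ rounds before time $0$, while the states stay at $\mathbf s$. It may run one further round at each time step. A coordinator sees all states, all degrees and the samples received by every agent, and chooses all symbols and actions by an arbitrary randomized rule. It knows $n$ and the model. It does not observe $w$, the features $g_i$ or the realized rewards.

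**Definition 2.3 (Anonymous policy).** A sampling policy is *anonymous* if it has the following form.

- An agent's symbol is its entire memory, and is initialized from its own state and degree.
- In each warm-up round, the agent updates its symbol from the current one, its $\kappa$ samples and private coins. The rule is shared, and may depend on $n$ and the round number.
- Sampling stops after the warm-up. Actions follow a shared randomized rule that depends on the time, the agent's final symbol and its current state.

The execution phase of `GMFS` is a sampling policy with $\mathcal M=\mathcal S$ and $T=0$. We tell each agent its own degree because samples need not reveal it: if $w_{ij}=u_iu_j$, all agents sample from nearly the same distribution.

**Motivating Example.** Let $n\ge4$ be even and let $\sigma\in\{\pm1\}^n$ have sum zero. Set
$$w^\sigma_{ij}=\tfrac12(1-\lambda\sigma_i\sigma_j),\qquad i\ne j.$$
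This describes, for instance, transmitters that interfere mostly with the opposite group and should split between two channels. All degrees are equal and at least $1/3$. The matrix $A$ has the eigenvalue $1$, and the eigenvalue $-(\lambda n+1-\lambda)/(n-1+\lambda)\le-\lambda$ with eigenvector $\sigma$. Its other eigenvalues are $O(1/n)$, so $\lambda_-(w^\sigma)=O(1/n)$.

## 3 Graphon Mean-Field Amplification (GMFA)

**Assumption 3.1 (Dense weights).** All degrees satisfy $d_i\ge\delta$ for a known $\delta>0$. We denote this class of matrices by $\mathcal W_n(\delta)$.

**Assumption 3.2 (Lipschitz model).** We have $|r|\le1$. As functions of $g$, the reward is $2$-Lipschitz and $P$ is $L$-Lipschitz in total variation, for some $L\ge0$.

Assumption 3.2 is that of Anand et al. (2026) with rewards normalized. We next describe the operation that amplifies fluctuations.

**Definition 3.3 (View).** Suppose every agent holds a mark and, for $m$ rounds, displays its mark together with everything it has received. For $v\in\{0,\dots,\kappa\}^m$, define $J_i(v)$ by walking backward in time from $i$. At step $k$, stay if $v_k=0$. Otherwise move to the $v_k$-th agent that the current agent sampled in round $m+1-k$. At the end, agent $i$ knows the mark of every $J_i(v)$. This array is its *view*.

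**Definition 3.4 (Stage).** Let $|v|$ be the number of nonzero coordinates of $v$. A polynomial is *$m$-realizable* if it can be written as
$$p(x)=\sum_{v\in\{0,\dots,\kappa\}^m}c_vx^{|v|},\qquad c_v\in\mathbb R,\quad \sum_vc_v^2\le1.$$
The associated *stage* acts on signs $X\in\{\pm1\}^n$. The agents collect views for $m+1$ rounds, and agent $i$ then draws a new sign with mean
$$\frac12\operatorname{Im}\prod_v\big(1+\mathrm i\,c_vX_{J_i(v,1)}\big).\tag{1}$$
This is a valid mean because the product has modulus at most $\sqrt e<2$.

Amplification will give each agent a label $\ell$ in a finite set $\mathcal L$. Every label also records an initial state $s(\ell)$ and a number $\rho(\ell)\in[0,1/\delta]$ that approximates the reciprocal degree. Planning is done on labels.

**Definition 3.5 (Block model).** Let $Z$ be a nonnegative matrix indexed by labels, with row sums $Z_\ell$. A *plan* is a family of action distributions $\pi_t(a\mid\ell,s)$. Starting from $\nu_0^\ell=\delta_{s(\ell)}$, define
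$$g_t^\ell=\sum_{\ell'}\frac{Z_{\ell\ell'}}{Z_\ell}\nu_t^{\ell'},\qquad \nu^\ell_{t+1}=\sum_{s,a}\nu_t^\ell(s)\pi_t(a\mid\ell,s)P(\cdot\mid s,a,g_t^\ell),$$
with $g_t^\ell=\nu_t^\ell$ if $Z_\ell=0$. The value of the plan is
$$F(Z,\pi)=\sum_t\gamma^t\sum_\ell Z_\ell\,\rho(\ell)\sum_{s,a}\nu^\ell_t(s)\pi_t(a\mid\ell,s)\,r(s,a,g^\ell_t).$$
An optimal plan exists by compactness in the product topology.

**Algorithm 1. GMFA: Offline Planning**

1. Build a finite bank of *filters*, each a sequence of realizable polynomials (Appendix B).
2. Fix the label set $\mathcal L$ and a finite grid $\mathcal Z$ of matrices indexed by labels (Appendix C).
3. For each $z\in\mathcal Z$, fix a plan $\pi^z$ that maximizes $F(z,\cdot)$.

**Algorithm 2. GMFA: Warm-up and Online Execution at Agent $i$**

1. *Amplify.* For several copies of every filter, start from a random sign, run the stages, and estimate the mean sign of the neighbors. These estimates, $s_i(0)$ and a rounding of $1/d_i$ form the label $\ell_i$.
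2. *Share seeds.* In parallel, spread a bounded number of random seeds, each until a random deadline.
3. *Agree.* In $O(1)$ further rounds, estimate a local average of the label pairs on edges. Use the seed to round it to $z_i\in\mathcal Z$.
4. *Act.* At each time $t\ge0$, draw $a_i(t)\sim\pi_t^{z_i}(\cdot\mid\ell_i,s_i(t))$.

The offline phase does not use $w$. The sets $\mathcal L$ and $\mathcal Z$ and the plans do not depend on $n$.

## 4 Theoretical Guarantees and Analysis

The sensitivity of the value to errors in the neighborhood features is measured by
$$\omega(\epsilon)=\sum_{t\ge0}\gamma^t\min\{1,(1+L)^t\epsilon\}.$$
This function is continuous, nondecreasing and concave, with $\omega(0)=0$. In the *stable* case $\gamma(1+L)<1$, it is of order $\epsilon$ on $[0,1]$. If $\gamma(1+L)>1$, it is of order $\epsilon^{\log(1/\gamma)/\log(1+L)}$.

**Theorem 4.1 (Anonymous agents reach the team optimum).** *Fix a model satisfying Assumption 3.2, and fix $\kappa\ge1$, $\delta,\lambda\in(0,1]$ and $\eta>0$. There are a finite alphabet $\mathcal M$ and an integer $n_0$ with the following property. For every $n\ge n_0$, `GMFA` is an anonymous policy with alphabet $\mathcal M$ and warm-up $T\le(1+\eta)T_\lambda$, and*
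$$V^*(\mathbf s)-V^{\mathtt{GMFA}}(\mathbf s)\le C_0\,\omega(\lambda_-(w))+\eta,\qquad C_0=\frac{8\sqrt{|\mathcal S|}}{\delta},$$
*for every $w\in\mathcal W_n(\delta)$ and every $\mathbf s\in\mathcal S^n$.*

**Theorem 4.2 (No coordinator is faster).** *For every $\gamma\in(0,1)$ and $L\ge0$ there is $c_0>0$ with the following property. Fix $\kappa\ge1$, $\lambda\in(0,1]$ and $\eta\in(0,1)$. There is a model with five states and two actions, satisfying Assumption 3.2, such that for all large even $n$ every sampling policy with*
$$|\mathcal M|\le n^{\eta/2},\qquad T\le(1-\eta)T_\lambda$$
*has $V^*(\mathbf s)-V^\pi(\mathbf s)\ge c_0\,\omega(\lambda)$ on some $w^\sigma$. Here all agents start in the same state.*

Since $\lambda_-(w^\sigma)\to0$, these instances have a sharp threshold. The best gap falls from a constant to an arbitrarily small number as the warm-up crosses $T_\lambda$.

**Corollary 4.3 (Minimax gap).** *Fix $\gamma$, $L$, $\kappa$, $\delta\le1/3$, $|\mathcal S|\ge5$, $|\mathcal A|\ge2$ and $\tau>0$. Consider policies with warm-up at most $\tau\log n$ and at most $M_n$ symbols, where $M_n\to\infty$ and $M_n=n^{o(1)}$. Put*
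$$\lambda_*=\min\Big\{1,\sqrt{(e^{1/\tau}-1)/\kappa}\Big\}.$$
*Whether the infimum is over anonymous policies or over all sampling policies,*
$$c_0\,\omega(\lambda_*)\le\sup_{P,r}\ \limsup_{n\to\infty}\ \inf_\pi\ \sup_{w,\mathbf s}\big(V^*(\mathbf s)-V^\pi(\mathbf s)\big)\le C_0\,\omega(\lambda_*).$$

*Proof.* We have $T_\lambda=\tau\log n$ exactly when $\kappa\lambda^2=e^{1/\tau}-1$. Apply Theorem 4.2 with $\lambda\uparrow\lambda_*$ and, if $\lambda_*<1$, Theorem 4.1 with $\lambda\downarrow\lambda_*$. In both cases let $\eta\downarrow0$ first. If $\lambda_*=1$, the upper bound holds because every gap is at most $2\omega(1)$. ∎

**Sample complexity and optimality.** Consider the stable case, with a small $\epsilon$ fixed and $n\to\infty$. A gap of $\epsilon$ takes $\Theta(\log n/\log(1+\kappa\epsilon^2))$ rounds. Every $\kappa$ therefore requires $\Omega(\epsilon^{-2}\log n)$ samples per agent, and every $\kappa\le\epsilon^{-2}$ attains this order. With a warm-up of $\log n$ rounds, the minimax gap is $\Theta(1/\sqrt\kappa)$.

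**Consequence for `GMFS`.** A rule shared by all agents has the same value on every $w^\sigma$, because these matrices differ by a permutation. Take $L=1$ and $\lambda=1/2$ in Theorem 4.2. For every fixed $\kappa$ and all large even $n$, every shared rule without a warm-up then has a gap bounded below independently of $\kappa$, however it was trained. The $\tilde O(1/\sqrt\kappa)$ bound of Anand et al. (2026) therefore does not extend to the $n$-agent team optimum.

**Generalization to binary displays.** If agents keep their symbols private and display only one bit, the guarantee of Theorem 4.1 holds after $O(\log^2n)$ rounds. In a *sweep*, the agents go through all $u\in\mathcal M$ and display whether their symbol equals $u$. An observer picks $u$ uniformly in advance, and accepts it if its first sample in the corresponding round is $1$. Acceptance has probability $1/|\mathcal M|$, and an accepted symbol has exactly the law of a sampled symbol. Thus $O(\log n)$ sweeps simulate one round for all agents, except with probability $O(1/n)$.

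## 5 Proof Outline

A *routine* is a part of an anonymous warm-up whose alphabet does not depend on $n$. Finitely many routines can run in parallel on the same samples, using a product alphabet. All statements below hold for large $n$, uniformly over $\mathcal W_n(\delta)$ and initial states.

**Step 1: Amplifying the Eigenvectors.** Near the unbiased configuration, a stage multiplies the vector $AX$ by $Ap(A)/2$. We choose the polynomials so that one cluster of eigenvalues is amplified uniformly and the rest are suppressed. The spectrum is unknown, but finitely many filters cover all possibilities.

**Theorem 5.1 (Distributed regularity partition).** *For all $\beta,\eta>0$, a routine of $(1+\eta)T_\lambda+O(1)$ rounds produces labels $\ell_i\in\mathcal L$ such that $s(\ell_i)=s_i(0)$, $|\rho(\ell_i)-1/d_i|\le\beta$, and*
$$\mathbb E\|(I-\Pi_\ell)A\|\le\lambda_-(w)+\beta.$$

**Step 2: Agreeing on a Block Model.** Nearby block models can have incompatible optimal plans, so interacting agents must hold exactly the same model. Global agreement may be impossible, since $w$ can be disconnected. It is enough that the agents form weakly interacting groups, each holding an accurate model of itself. Let $q_i$ be the law of $(\ell_i,\ell_J)$ for $J\sim A_{i\cdot}$. For matrices $z_i\in\mathcal Z$, define the calibration error
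$$\operatorname{cal}(z)=\sum_{z'\in\mathcal Z}\Big|\sum_{i:\,z_i=z'}\mu_i(q_i-z')\Big|_1.$$

**Theorem 5.2 (Agreement).** *The routine of Theorem 5.1 can be extended, within $(1+\eta)T_\lambda+O(1)$ rounds in total, to give each agent a nonnegative matrix $z_i$ from a fixed finite set $\mathcal Z$, with $\mathbb E[\operatorname{cut}(z)+\operatorname{cal}(z)]\le\beta$.*

**Step 3: Performance Gap.** Each trajectory of a centralized policy defines a plan through its empirical action frequencies. Its reward is close to the block-model value of that plan. Conversely, agents that follow a plan nearly attain its value. This proves Theorem 4.1.

**Step 4: Growth of Information.** We compare the coordinator's transcript with one that is independent of $\sigma$. Up to an additive term, each round multiplies their relative entropy by at most $1+\kappa\lambda^2$. Acting on $\sigma$ requires relative entropy of order $n$. This proves Theorem 4.2.

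## 6 Conclusion

Neighbor subsampling is enough to reach the centralized optimum on an arbitrary unknown dense graphon. In the worst case, resolving structure of strength $\lambda$ takes $\log n/\log(1+\kappa\lambda^2)$ rounds to leading order. This cost is the same for anonymous finite-memory agents and for a coordinator that sees every sample.

**Limitations and Future Work.** The alphabet size and $n_0$ come from a compactness argument and may be very large. We assume synchronous rounds, knowledge of $n$ and the model, and a warm-up during which the states do not change. Natural next steps are explicit memory bounds, a stationary rule that does not know $n$, and the threshold when realized rewards are also observed.

## Impact Statement

This work is theoretical. It identifies how much communication a large cooperative system needs before its agents can take on distinct roles.

---

**Outline of the Appendices.**

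- Appendix A collects basic estimates.
- Appendix B proves Theorem 5.1.
- Appendix C proves Theorem 5.2.
- Appendix D proves Theorem 4.1.
- Appendix E proves Theorem 4.2.

Asymptotic notation refers to $n\to\infty$. Implied constants may depend on parameters already chosen, but never on $n$, $w$ or the initial state.

## A Mathematical Background

Assumption 3.1 gives $\delta/n\le\mu_i\le1/(\delta n)$ and $A_{ij}\le1/(\delta n)$. Hence
$$\sum_jA_{ij}^2\le\frac1{\delta n},\qquad \|Af\|_\infty\le\delta^{-2}\|f\|_1,\qquad \operatorname{tr}A^2\le\frac1\delta.\tag{2}$$

Suppose the agents hold values $f_i$ in a fixed finite subset of a Euclidean unit ball. In $K$ rounds, each agent can compute the average $\hat f_i$ of $K$ sampled values. The result lies in a fixed finite set, and
$$\mathbb E\|\hat f-Af\|^2\le1/K.\tag{3}$$

The *ideal view* is defined as in Definition 3.3, except that each move in the tree of walks uses a fresh independent draw from $A$.

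**Lemma A.1.** *Fix the marks and the depth of the views. Let $X_i'\in[-1,1]$ be computed from the view of agent $i$ and private coins, and let $\Phi_i$ be its mean under the ideal view. Then $\mathbb E\|A(X'-\Phi)\|^2=O(1/n)$. The constant depends only on the depth, $\kappa$ and $\delta$.*

*Proof.* Explore the walks from two distinct agents, level by level. As long as the nodes of a level are occupied by distinct agents, their next draws are independent. There are boundedly many draws, and each hits a given agent with probability at most $1/(\delta n)$. The two views can therefore be coupled with independent ideal views, with failure probability $O(1/n)$. It follows that $\mathbb E(X'_i-\Phi_i)(X'_j-\Phi_j)=O(1/n)$ for $i\ne j$. Expand each coordinate of $A(X'-\Phi)$ in mean square, and bound the diagonal terms by (2). ∎

## B Amplifying the Eigenvectors

### B.1 The Response of a Stage

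**Lemma B.1.** *Let the stage of an $m$-realizable polynomial $p$ map $X$ to $X'$. Put $Y=AX$, $Y'=AX'$ and $R(x)=xp(x)/2$. Then*
$$Y'=R(A)Y+u+e,\qquad \|u\|\le C_1\|Y\|^2,\qquad \mathbb E[\|e\|\mid X]\le C_1n^{-1/2},$$
*where $C_1$ depends only on $m$, $\kappa$ and $\delta$.*

*Proof.* In the ideal view, condition on the positions $J_i(v)$ after $m$ steps. The signs $X_{J_i(v,1)}$ are then independent, with means $Y_{J_i(v)}$. Thus
$$\Phi_i=\frac12\,\mathbb E\operatorname{Im}\prod_v\big(1+\mathrm i\,c_vY_{J_i(v)}\big).$$
The position $J_i(v)$ has law $(A^{|v|})_{i\cdot}$, so the linear terms sum to $\frac12(p(A)Y)_i$.

Since $\|Y\|_\infty\le1$, each remaining term is bounded by $\mathbb E[Y_{J_i(v)}^2+Y_{J_i(v')}^2]$ for some $v,v'$. As $\mu$ is stationary, these terms have total $L^1(\mu)$ norm $O(\|Y\|^2)$. Let $u$ be their image under $A$, and let $e=A(X'-\Phi)$. The bounds follow from (2) and Lemma A.1. ∎

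### B.2 Filters with a Flat Total Gain

We use three facts that follow directly from Definition 3.4.

- The product of an $m$-realizable and an $m'$-realizable polynomial is $(m+m')$-realizable.
- A real polynomial $p$ of degree at most $m$ with $|p|_1\le1$ is $m$-realizable.
- For real $\theta$, the polynomial $(1+\kappa\theta x)/\sqrt{1+\kappa\theta^2}$ is $1$-realizable.

Let $k=\lceil4/(\delta\lambda^2)\rceil$. By (2), at most $k$ eigenvalues of $A$ have modulus above $\lambda/2$. A *profile* is a vector $(\theta_1,\dots,\theta_k)\in[-1,1]^k$ with $|\theta_1|\ge\lambda$. We write $\theta=\theta_1$.

**Lemma B.2.** *For every profile and every $\eta>0$, there are $m\in\mathbb N$, $\zeta>0$ and $G\ge16$ with*
$$\frac{2\log G}{m+1}\ge\frac{\log(1+\kappa\lambda^2)}{1+\eta}\tag{4}$$
*and with the following property. For every $N\ge1$ there are $m$-realizable polynomials $p_1,\dots,p_N$ whose responses $R_t(x)=xp_t(x)/2$ satisfy:*

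1. *On $I_1=[\theta-\zeta,\theta+\zeta]$, we have $G/2\le R_t\le2G$ and $\big|G^{-N}\prod_tR_t-1\big|\le4^{-N}$.*
2. *On $I_0=[-\lambda/2,\lambda/2]\cup\bigcup_{\theta_j\ne\theta}[\theta_j-\zeta,\theta_j+\zeta]$, we have $|R_t|\le G/2$.*

*Proof.* For a large integer $b$, let
$$h(x)=\frac1\theta\prod_{\theta_j\ne\theta}\frac{x-\theta_j}{\theta-\theta_j},\qquad f(x)=x\,h(x)\Big(\frac{1+\kappa\theta x}{1+\kappa\theta^2}\Big)^b.$$
Then $f(\theta)=1$. For large $b$, we have $1/2\le|f|\le2$ on the complex disc $|x-\theta|\le b^{-2}$.

Let $H_N$ be the Taylor polynomial of order $N$ of $f^{-N}$ at $\theta$. By Cauchy's estimates, the $j$-th Taylor coefficient has modulus at most $2^Nb^{2j}$. On the disc $|x-\theta|\le b^{-2}/16$ this gives
$$|f^NH_N-1|\le 2^N\cdot2^N\sum_{j>N}16^{-j}\le4^{-N}.\tag{5}$$
In particular, $H_N$ has no zero in this disc. It is therefore a product of at most $N$ factors $1-a_j(x-\theta)$ with $|a_j|\le16b^2$. Pair the conjugate factors and pad with ones. This gives $H_N=h_1\cdots h_N$, where every $h_t$ is real and
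$$\deg h_t\le2,\qquad h_t(\theta)=1,\qquad |h_t|_1\le B:=(1+32b^2)^2.$$

Now define
$$p_t=\frac{h}{|h|_1}\cdot\frac{h_t}{B}\cdot\Big(\frac{1+\kappa\theta x}{\sqrt{1+\kappa\theta^2}}\Big)^b,\qquad m=k+2+b,\qquad G=\frac{(1+\kappa\theta^2)^{b/2}}{2B|h|_1}.$$
Each $p_t$ is $m$-realizable, and $R_t=Gfh_t$. As $b\to\infty$, the left side of (4) tends to $\log(1+\kappa\theta^2)$. Hence (4) and $G\ge16$ hold for large $b$. For $|x|\le\lambda/2\le|\theta|/2$ and large $b$,
$$|f(x)h_t(x)|\le B|h|_1\Big(\frac{1+\kappa\theta^2/2}{1+\kappa\theta^2}\Big)^b\le\frac12.$$

Fix such a $b$. The polynomials $fh_t$ have degrees and coefficients bounded independently of $t$ and $N$, so they share a Lipschitz constant on $[-2,2]$. They equal $1$ at $\theta$ and vanish at every $\theta_j\ne\theta$. Together with (5), a sufficiently small $\zeta\le b^{-2}/16$ gives both claims. ∎

The open boxes of radius $\zeta$ around the profiles cover the compact set of all profiles. Choose a finite subcover, and call its filters the *bank*.

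Let $x$ be an eigenvalue of $A$ with $|x|\ge\lambda$. List $x$ first, then the other eigenvalues of modulus above $\lambda/2$, and pad with zeros. The resulting profile lies in one of the chosen boxes. So some filter in the bank satisfies
$$x\in I_1,\qquad \operatorname{spec}A\subseteq I_0\cup I_1.\tag{6}$$

### B.3 From Fluctuations to a Visible Signal

**Lemma B.3.** *Fix a filter and $\beta\in(0,1)$. There are numbers $\alpha=\alpha(n)>0$ and a routine of $(1+\eta)T_\lambda+O(1)$ rounds with the following property. The routine starts from independent uniform signs $\xi$ and outputs $\hat Y\in\mathbb R^n$, with entries in a fixed finite set. If $\operatorname{spec}A\subseteq I_0\cup I_1$, then*
$$\Pr\big[\|\hat Y/\alpha-\sqrt n\,\Gamma A^2\xi\|>\beta\big]\le\beta,$$
*where $\Gamma$ is the spectral projection of $A$ for $I_1$.*

*Proof.* **The first step.** We first make the initial fluctuation dominate all later noise. Each agent takes $K$ samples $\xi^{(1)},\dots,\xi^{(K)}$ of $\xi$ and draws a sign with mean $\frac12\operatorname{Im}\prod_j(1+\mathrm i\,\xi^{(j)}/\sqrt K)$. Call the resulting vector $X_0$. Given $\xi$, its entries are independent, with means
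$$\frac12\operatorname{Im}\Big(1+\frac{\mathrm i(A\xi)_i}{\sqrt K}\Big)^K=\frac{\sqrt K}2(A\xi)_i+O\big((A\xi)_i^2\big).$$
By (2), $\mathbb E(A\xi)_i^2\le1/(\delta n)$. Using (2) again, for $n$ large in terms of $K$,
$$Y_0:=AX_0=\frac{\sqrt K}2A^2\xi+e_0,\qquad \mathbb E\|e_0\|\le2(\delta n)^{-1/2}.$$

**The stages.** For a constant $\alpha_0\le1/2$, let $N$ be the largest integer with
$$\alpha:=\frac{\sqrt K\,G^N}{2\sqrt n}\le\alpha_0.$$
Then $\alpha>\alpha_0/G$, $N\to\infty$ and $G^N\le\sqrt n$. Run the stages $p_1,\dots,p_N$. By (4), they take $N(m+1)\le(1+\eta)T_\lambda$ rounds. By Lemma B.1, the vectors $Y_t=AX_t$ satisfy
$$Y_t=R_t(A)Y_{t-1}+u_t+e_t.$$

Put $\varrho=2/G$ and $U_{s,t}=R_{s+1}(A)\cdots R_t(A)$, with $U_{t,t}=I$. Lemma B.2 gives
$$\|U_{s,t}\|\le(2G)^{t-s},\qquad \|U_{s,t}\|\le2G^N\varrho^{s+N-t},\qquad \|G^{-N}U_{0,N}-\Gamma\|\le2^{-N}.\tag{7}$$
For the middle bound on $I_1$, divide the full product by the $s+N-t$ omitted factors, each of which is at least $1/\varrho$. On $I_0$, use $|R_t|\le1/\varrho$ directly.

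**The linear part.** Write $Y_t=\tilde Y_t+\sum_{s=1}^tU_{s,t}u_s$, where
$$\tilde Y_t=\frac{\sqrt K}2U_{0,t}A^2\xi+\sum_{s=0}^tU_{s,t}e_s.$$
By (7), $\|\tilde Y_t\|\le\alpha\varrho^{N-t}(\Xi+\Xi')$, with
$$\Xi=2\sqrt n\,\|A\xi\|,\qquad \Xi'=4\sqrt{n/K}\sum_{s=0}^N\varrho^s\|e_s\|.$$
We have $\mathbb E\Xi\le2\delta^{-1/2}$ and $\mathbb E\Xi'\le C_2/\sqrt K$, where $C_2$ depends on neither $K$ nor $\alpha_0$. Choose constants $D\ge1$ and $K$ so that, with probability at least $1-\beta/2$,
$$\Xi+\Xi'\le D\quad\text{and}\quad\Xi'\le\beta/4.$$
Then choose $\alpha_0$ so that $8C_1\alpha_0D^2\le\beta/4$.

**The nonlinear part.** On this event we claim that $\|Y_t\|\le2\alpha D\varrho^{N-t}$ for all $t\le N$. This holds for $t=0$. If it holds at all times before $t$, then, since $2G\varrho^2=8/G\le1/2$,
$$\|Y_t-\tilde Y_t\|\le\sum_{s=1}^t(2G)^{t-s}\,4C_1\alpha^2D^2\varrho^{2(N-s)}\le8C_1\alpha^2D^2\varrho^{2(N-t)}\le\frac\beta4\,\alpha\varrho^{N-t}.$$
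This proves the claim at time $t$. At $t=N$, the same estimate and (7) give, for large $n$,
$$\|Y_N/\alpha-\sqrt n\,\Gamma A^2\xi\|\le\beta/4+\Xi'+2^{-N}\Xi\le3\beta/4.$$

Finally, each agent averages a constant number of samples of $X_N$ to obtain $\hat Y_i$. Since $\alpha>\alpha_0/G$, (3) shows that a large enough constant gives $\|\hat Y-Y_N\|\le\alpha\beta/4$ with probability at least $1-\beta/2$. ∎

### B.4 Proof of Theorem 5.1

For every filter in the bank, run $M$ copies of Lemma B.3 with accuracy $\beta_1$ and independent initial signs. The copies share their neighbor samples. Let $\ell_i$ consist of all outputs of agent $i$, its initial state, and $1/d_i$ rounded down to a multiple of $\beta$.

Let $\phi$ be a unit eigenvector with eigenvalue $x$, where $|x|\ge\lambda$. Take a filter that satisfies (6). For its copies $j=1,\dots,M$, put
$$\psi_j=\sqrt n\,\Gamma A^2\xi^j,\qquad b_j=\frac1{\sqrt n}\sum_i\phi_i\xi^j_i.$$
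The vectors $b_j\psi_j$ are independent, with mean $\Gamma A^2\phi=x^2\phi$.

Both $b_j$ and $\sqrt n(A\xi^j)_i$ are weighted sums of independent signs, with variance at most $1/\delta$. The fourth moment of such a sum is at most three times its squared variance. Since $\|\psi_j\|\le\sqrt n\|A\xi^j\|$, Cauchy–Schwarz gives $\mathbb E\|b_j\psi_j\|^2\le3/\delta^2$.

With probability at least $1-M\beta_1$, all $M$ copies succeed, and then $\|(I-\Pi_\ell)\psi_j\|\le\beta_1$ for every $j$. Comparing $x^2\phi$ with $M^{-1}\sum_jb_j\psi_j$ yields
$$\mathbb E\|(I-\Pi_\ell)\phi\|\le\frac1{\lambda^2}\Big(\frac{\sqrt3}{\delta\sqrt M}+\frac{\beta_1}{\sqrt\delta}\Big)+M\beta_1.$$
Choose $M$ and then $\beta_1$ to make this at most $\beta/k$. The spectral decomposition of $A$ gives
$$\|(I-\Pi_\ell)A\|\le\lambda_-(w)+\sum_\phi\|(I-\Pi_\ell)\phi\|,$$
where the sum is over at most $k$ such eigenvectors. ∎

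## C Agreeing on a Block Model

**Lemma C.1 (Common seeds).** *For all $\beta,\eta>0$ there is an integer $R$ with the following property. For every $\beta'>0$ and every finite set $\Omega$, a routine of $(1+\eta)T_1+O(1)$ rounds gives each agent a color $\chi_i\in\{0,\dots,R\}$ and, if $\chi_i\ne0$, a seed in $\Omega$. Outside an event of probability at most $\beta$, its output agrees with an idealized output in which:*

1. *All agents of color $c\ge1$ hold the same seed $\varsigma_c$. These seeds are uniform, and independent of the colors, the sampled indices and the coins of other routines.*
2. *We have $\mathbb E\,\mu\{i:\chi_i=0\}\le\beta$ and $\mathbb E\operatorname{cut}(\chi)\le\beta'$.*

*Proof.* Put $T'=\lceil(1+\eta)T_1\rceil$ and $p=R^{-2/3}$. For each $c\in\{1,\dots,R\}$, every agent becomes a source of rumor $c$ independently with probability $p/n$. A source attaches a uniform seed and a uniform deadline $U_c\in\{1,\dots,U\}$. An agent that does not hold rumor $c$ copies it on sampling a holder, provided the round number is at most $T'+U_c$. After $T'+U$ rounds, an agent's color is the smallest index it holds, or $0$ if it holds none.

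In the idealized process, all sources of one rumor use the same seed and deadline. The two processes agree unless some rumor has two sources. This has probability at most $Rp^2=R^{-1/3}$. Claim 1 holds in the idealized process because seeds do not affect the spread.

*Coverage.* Fix an agent $i$ and set $B_0=\{i\}$. Obtain $B_{t+1}$ from $B_t$ by adding all agents that its members sampled in round $T'-t$. Agent $i$ receives a rumor if $B_{T'}$ contains a source.

Let $\varphi_t$ be the fraction of these $\kappa|B_t|$ draws that repeat an agent already listed. For a constant $a\in(0,1)$, on the event $|B_t|\le an$ its conditional mean is at most $(1+\kappa)a/\delta$. By concavity of the logarithm,
$$\log\frac{|B_{t+1}|}{|B_t|}=\log\big(1+\kappa(1-\varphi_t)\big)\ge(1-\varphi_t)\log(1+\kappa).$$
Summing gives $\sum_t(1-\varphi_t)\le T_1$. Hence $|B_{T'}|\le an$ implies
$$\frac1{T'}\sum_{t<T'}\varphi_t\mathbf 1\{|B_t|\le an\}\ge\frac\eta{1+\eta}.$$
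By Markov's inequality, this has probability at most $\beta/2$ if $a$ is small. Otherwise, $B_{T'}$ contains no source with conditional probability at most $e^{-apR}=e^{-aR^{1/3}}$. Choose $R$ so that both this and $R^{-1/3}$ are at most $\beta/2$.

*Boundaries.* Let $S_t$ be the set that would hold rumor $c$ after round $t$ if there were no deadline. Then
$$\mathbb E[\mu(S_{t+1})-\mu(S_t)\mid S_t]\ge\sum_{i\notin S_t,\ j\in S_t}\mu_iA_{ij}=\tfrac12\operatorname{cut}(\mathbf 1_{S_t}).$$
So $\sum_t\mathbb E\operatorname{cut}(\mathbf 1_{S_t})\le2$. The deadline is independent of this process, so the final set of holders has expected cut at most $2/U$. Thus $\mathbb E\operatorname{cut}(\chi)\le2R/U$, and we take $U\ge2R/\beta'$. ∎

**Proof of Theorem 5.2.** Let $D=|\mathcal L|^2$. For $\mathbb R^D$-valued functions, $\|\cdot\|$ uses the Euclidean norm pointwise and $\|\cdot\|_1$ uses $|\cdot|_1$. Thus $\|u\|_1\le\sqrt D\|u\|$. Let $H=(I+A)/2$, which has spectrum in $[0,1]$. For integers $1=\tau_1<\dots<\tau_{J+1}$, put $u^j=H^{\tau_j}q$.

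*The routine.* Once the labels are fixed, each agent estimates $q_i$ by sampling. The agents then apply $H$ repeatedly by sampled averaging. All values remain probability vectors, and errors at most add because $H$ is a contraction. By (3), for any $\beta'>0$, they obtain in $O(1)$ rounds estimates with $\mathbb E\|\hat u^j-u^j\|_1\le\beta'$ for all $j$.

A seed is a pair $\varsigma=(j,o)$ with $j\in\{1,\dots,J\}$ and $o\in\{0,1/N,\dots,1-1/N\}$. For a mesh $h\le1/D$, it defines the coordinatewise rounding
$$z_i^\varsigma=h\big\lfloor\hat u_i^{j+1}/h+o\big\rfloor.$$
Run Lemma C.1 with parameters $\beta/6$ and $\beta'$, in parallel with the labeling. This fits within the stated time because $T_1\le T_\lambda$. An agent with seed $\varsigma$ outputs $z_i=z_i^\varsigma$, and an agent of color $0$ outputs $0$. We analyze the idealized output through three estimates.

*Consecutive scales are close.* For $x\in[0,1]$ we have $\sum_j(x^{\tau_j}-x^{\tau_{j+1}})^2\le1$. Hence $\sum_j\|u^j-u^{j+1}\|^2\le1$, and a uniform $j$ satisfies
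$$\mathbb E\|u^j-u^{j+1}\|_1\le\sqrt{D/J}.\tag{8}$$

*Rounding cuts few edges.* Since $x^{2\tau}(1-x)\le1/(2\tau)$ on $[0,1]$,
$$\sum_{i,i'}\mu_iA_{ii'}|u_i^{j+1}-u_{i'}^{j+1}|_2^2=4\big\langle q,H^{2\tau_{j+1}}(I-H)q\big\rangle\le\frac2{\tau_{j+1}}.$$
The random offset separates two numbers $x,y$ with probability at most $|x-y|/h+1/N$. Therefore
$$\mathbb E[\operatorname{cut}(z^\varsigma)\mid j]\le\varepsilon_j:=\frac{\sqrt{2D/\tau_{j+1}}+2\beta'}h+\frac DN.\tag{9}$$

*Averaging nearly preserves class totals.* For a set $C$ and a function $v$ with $|v_i|_1\le1$, reversibility gives
$$\sum_{i\in C}\mu_i(v-Hv)_i=\frac12\sum_{i\in C,\ i'\notin C}\mu_iA_{ii'}(v_i-v_{i'}).$$
Sum over the classes $C$ of any labeling $f$, and telescope over $v=q,Hq,\dots,H^{\tau_j-1}q$. This gives
$$\sum_C\Big|\sum_{i\in C}\mu_i(q_i-u_i^j)\Big|_1\le\tau_j\operatorname{cut}(f).\tag{10}$$

Now fix a color $c\ge1$ with seed $\varsigma_c=(j,o)$, and apply (10) to $f=(\chi,z^{\varsigma_c})$. The agents of this color contribute at most
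$$\tau_j\big(\operatorname{cut}(\chi)+\operatorname{cut}(z^{\varsigma_c})\big)+\|u^j-u^{j+1}\|_1+\|u^{j+1}-\hat u^{j+1}\|_1+Dh$$
to $\operatorname{cal}(z)$. Color $0$ contributes at most its mass. Also $\operatorname{cut}(z)\le\operatorname{cut}(\chi)+\sum_c\operatorname{cut}(z^{\varsigma_c})$. By (8) and (9),
$$\mathbb E[\operatorname{cut}(z)+\operatorname{cal}(z)]\le\frac\beta6+R\Big(\sqrt{D/J}+Dh+\beta'+2\max_{j\le J}\tau_j(\beta'+\varepsilon_j)\Big).$$

The integer $R$ does not depend on $\beta'$ or on the seed set. Choose $J$ and $h$ first, then each $\tau_{j+1}$ large in terms of $\tau_j$, and finally $\beta'$ and $N$. This makes the second term at most $\beta/6$. We always have $\operatorname{cut}(z)+\operatorname{cal}(z)\le4$, so passing from the idealized output to the real one adds at most $4\beta/6$. ∎

## D Performance Gap between the Optimal and Anonymous Policies

**Lemma D.1.** *Let $b$ be a labeling with values in a fixed finite set, with $s(b_i)=s_i(0)$ and $|\rho(b_i)-1/d_i|\le\beta$. Let $Q$ be the law of $(b_i,b_j)$ when $(i,j)$ has law $\mu_iA_{ij}$. For a nonnegative matrix $Z$, put*
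$$\Delta=|Q-Z|_1,\qquad \epsilon=\sqrt{|\mathcal S|}\,\|(I-\Pi_b)A\|+\Delta.$$
*If all agents independently follow a plan $\pi$ that maximizes $F(Z,\cdot)$, then*
$$V^*(\mathbf s)-V^\pi(\mathbf s)\le\frac8\delta\,\omega(\epsilon)+\frac{2(\beta+\Delta/\delta)}{1-\gamma}+o(1),$$
*uniformly in $b$ and $Z$.*

*Proof.* For a nonempty class $\ell$, let $\hat\nu_t^\ell$ and $\hat\zeta_t^\ell$ be the $\mu$-weighted empirical laws of its states and of its state-action pairs. Its mass is the row sum $Q_\ell$. We treat two cases together.

- The agents follow an arbitrary centralized policy. Define the random plan $\pi_t(a\mid\ell,s)=\hat\zeta_t^\ell(s,a)/\hat\nu_t^\ell(s)$, arbitrarily where this is undefined.
- The agents independently follow a fixed plan $\pi$.

In both cases,
$$\mathbb E\sum_\ell Q_\ell\,\mathrm{TV}(\hat\zeta_t^\ell,\hat\nu_t^\ell\otimes\pi_t)=O(n^{-1/2}).\tag{11}$$
In the first case the left side is zero. In the second, the bound follows from conditional independence and $\sum_i\mu_i^2\le1/(\delta n)$. On each trajectory, let $\nu_t^\ell$ and $g_t^\ell$ be the flow of $(Z,\pi)$ from Definition 3.5, and put $e_t=\sum_\ell Q_\ell\mathrm{TV}(\hat\nu_t^\ell,\nu_t^\ell)$. Then $e_0=0$.

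*Neighborhood features.* We claim that
$$\sum_i\mu_i\mathrm{TV}\big(g_i(t),g_t^{b_i}\big)\le e_t+\epsilon.\tag{12}$$
Let $f_s$ be the indicator of the agents in state $s$, so that $g_i(t)(s)=(Af_s)_i$. We have $\|A-\Pi_bA\Pi_b\|\le2\|(I-\Pi_b)A\|$ and $\sum_s\|f_s\|\le\sqrt{|\mathcal S|}$. Replacing $A$ by $\Pi_bA\Pi_b$ therefore costs at most $\epsilon-\Delta$ on average. It turns the feature in class $\ell$ into $\sum_{\ell'}(Q_{\ell\ell'}/Q_\ell)\hat\nu_t^{\ell'}$.

Replacing $\hat\nu_t$ by $\nu_t$ costs at most $e_t$, since $Q$ is symmetric. Replacing $Q$ by $Z$ costs at most $\Delta$, because
$$Q_\ell\,\mathrm{TV}\Big(\frac{Q_{\ell\cdot}}{Q_\ell},\frac{Z_{\ell\cdot}}{Z_\ell}\Big)\le\tfrac12\big(|Q_{\ell\cdot}-Z_{\ell\cdot}|_1+|Q_\ell-Z_\ell|\big)\le|Q_{\ell\cdot}-Z_{\ell\cdot}|_1.$$
A row with $Z_\ell=0$ costs at most $Q_\ell$, which equals the right side. This proves (12).

*State distributions.* Transitions are conditionally independent, so each $Q_\ell\hat\nu_{t+1}^\ell$ is within $O(n^{-1/2})$ of its conditional mean in expectation. By (11), (12) and Assumption 3.2,
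$$\mathbb Ee_{t+1}\le\mathbb Ee_t+L(\mathbb Ee_t+\epsilon)+O(n^{-1/2}).$$
Hence $\mathbb Ee_t+\epsilon\le(1+L)^t\epsilon+o(1)$ for each fixed $t$.

*Rewards.* The team reward is $\bar d\sum_i\mu_ir(s_i,a_i,g_i)/d_i$, and $\bar d\le1$. Replace in turn $1/d_i$ by $\rho(b_i)$, $g_i$ by $g_t^{b_i}$, $\hat\zeta_t^\ell$ by $\nu_t^\ell\otimes\pi_t$, and $Q_\ell$ by $Z_\ell$. Total variation distances are at most $1$, so the expected error at time $t$ is at most
$$\beta+\frac4\delta\min\{1,(1+L)^t\epsilon\}+\frac\Delta\delta+o(1).$$
The $o(1)$ terms can be taken bounded uniformly in $t$. By dominated convergence, the value of the policy differs from $\bar d\,\mathbb EF(Z,\pi)$ by at most
$$\mathcal E=\frac4\delta\,\omega(\epsilon)+\frac{\beta+\Delta/\delta}{1-\gamma}+o(1).$$
The first case gives $V^*(\mathbf s)\le\bar d\max F(Z,\cdot)+\mathcal E$. The second shows that a maximizing plan earns at least $\bar d\max F(Z,\cdot)-\mathcal E$. ∎

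**Proof of Theorem 4.1.** Run Theorems 5.1 and 5.2 with $\eta/2$ in place of $\eta$. For large $n$, this takes at most $(1+\eta)T_\lambda$ rounds. Condition on the warm-up and set $b_i=(z_i,\ell_i)$. This labeling refines $\ell$, so $\|(I-\Pi_b)A\|\le\|(I-\Pi_\ell)A\|$.

Let $Z$ be block diagonal, with the block $\mu\{i:z_i=z'\}\,z'$ for each $z'\in\mathcal Z$. In the edge law $Q$, replace the second label $(z_j,\ell_j)$ by $(z_i,\ell_j)$. This changes $Q$ by at most $2\operatorname{cut}(z)$ in $|\cdot|_1$, and the result is at distance $\operatorname{cal}(z)$ from $Z$. Hence $\mathbb E\Delta\le2\beta$.

The blocks of $Z$ do not interact, and multiplying a block by a positive number does not change its optimal plans. The plans $\pi^{z'}$ used by Algorithm 2 therefore jointly maximize $F(Z,\cdot)$. Apply Lemma D.1 and average over the warm-up. Since $\omega$ is concave and vanishes at zero,
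$$V^*(\mathbf s)-V^{\mathtt{GMFA}}(\mathbf s)\le\frac{8\sqrt{|\mathcal S|}}\delta\,\omega(\lambda_-(w))+\frac8\delta\,\omega\big((\sqrt{|\mathcal S|}+2)\beta\big)+\frac{6\beta}{\delta(1-\gamma)}+o(1).$$
Choose $\beta$ small and then $n_0$ large. ∎

## E The Lower Bound

Let $\sigma$ be uniform among sign vectors with sum zero, and let the weights be $w^\sigma$. Then $\mu$ is uniform and
$$A=\frac{\mathbf 1\mathbf 1^\top-\lambda\sigma\sigma^\top-(1-\lambda)I}{n-1+\lambda}.\tag{13}$$

**Lemma E.1 (Growth of information).** *Let $|\mathcal M|\ge2$. Suppose a coordinator with no initial information about $\sigma$ outputs $x\in\mathcal M^n$ after $t$ rounds. Then*
$$\mathbb E\|\Pi_x\sigma\|^2\le\frac{4(|\mathcal M|+1)\log(n+1)}{\lambda^2n}\,(1+\kappa\lambda^2)^t.$$

*Proof.* Condition on the coordinator's coins. Let $\mathbb P$ be the joint law of $\sigma$ and the transcript. Let $\mathbb Q$ be their joint law when all indices are instead drawn uniformly from all $n$ agents. Under $\mathbb Q$, the transcript is independent of $\sigma$. Let $K_t$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ after $t$ rounds, so that $K_0=0$.

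For $x\in\mathcal M^n$, let $q(u)$ be the fraction of agents with symbol $u$, and let $h(u)$ be the mean of $\sigma$ over these agents. Define
$$\iota(h)=\frac{1+h}2\log(1+h)+\frac{1-h}2\log(1-h)=\sum_{j\ge1}\frac{h^{2j}}{2j(2j-1)},$$
$$\mathcal I(x,\sigma)=n\sum_uq(u)\,\iota(h(u)).$$
The series shows that $\iota(\lambda h)\le\lambda^2\iota(h)$ and $h^2\le2\iota(h)$.

*Relative entropy limits correlation.* The mean of $m$ independent signs equals $h$ with probability at most $e^{-m\iota(h)}$, and it takes at most $n+1$ values when $m\le n$. Moreover, $n$ independent signs sum to zero with probability at least $1/(n+1)$. For each fixed $x$, it follows that
$$\log\mathbb E_\sigma e^{\mathcal I(x,\sigma)}\le c:=(|\mathcal M|+1)\log(n+1).$$
Apply the variational inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$. For every $x$ computed from $t$ rounds, it gives
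$$\mathbb E_{\mathbb P}\,\mathcal I(x,\sigma)\le K_t+c.\tag{14}$$

*Correlation limits new information.* Let $x$ be displayed in round $t+1$, and let $p_i$ be the law of one symbol sampled by agent $i$. Put $\tilde p_i(u)=q(u)(1-\lambda\sigma_ih(u))$. Since half of the signs are positive,
$$\sum_i\mathrm{KL}(\tilde p_i\|q)=n\sum_uq(u)\,\iota(\lambda h(u))\le\lambda^2\mathcal I(x,\sigma).$$

By (13), $\tilde p_i=(1-\varepsilon)p_i+\varepsilon\delta_{x_i}$ with $\varepsilon=(1-\lambda)/n$. The entropy of this mixture exceeds the average entropy of its components by at most the binary entropy $H_2(\varepsilon)$. Hence $(1-\varepsilon)\mathrm{KL}(p_i\|q)\le\mathrm{KL}(\tilde p_i\|q)+H_2(\varepsilon)$. Using $p_i\le4q$ and $nH_2(\varepsilon)\le\log(en)$, we get
$$\sum_i\mathrm{KL}(p_i\|q)\le\lambda^2\mathcal I(x,\sigma)+\log(4en)\le\lambda^2\mathcal I(x,\sigma)+c.$$

The chain rule and (14) now give
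$$K_{t+1}\le(1+\kappa\lambda^2)K_t+2\kappa c.$$
Therefore $K_t+2c/\lambda^2\le(2c/\lambda^2)(1+\kappa\lambda^2)^t$. Finally, $\|\Pi_x\sigma\|^2=\sum_uq(u)h(u)^2\le2\mathcal I(x,\sigma)/n$, and (14) completes the proof. ∎

**Proof of Theorem 4.2.** Take $\mathcal S=\{\circ,+1,-1,\mathsf{ok},\mathsf{bad}\}$ and $\mathcal A=\{\pm1\}$, and start every agent in $\circ$. For $s=\pm1$, define the loss
$$\Lambda(s,g)=\tfrac12\big|g(+1)-g(-1)+\lambda s\big|.$$
It takes values in $[0,1]$ and is $1$-Lipschitz in total variation. The model is as follows.

- In $\circ$, the reward is $0$ and the next state equals the action.
- In $s=\pm1$, the reward is $-\Lambda(s,g)$. The next state is $\mathsf{bad}$ with probability $\min\{L,1\}\Lambda(s,g)$, and $\mathsf{ok}$ otherwise.
- In $\mathsf{ok}$, the reward is $0$. The agent moves to $\mathsf{bad}$ with probability $\min\{1,Lg(\mathsf{bad})\}$, and stays otherwise.
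- The state $\mathsf{bad}$ is absorbing and has reward $-1$.

This model satisfies Assumption 3.2, and only the actions at time $0$ matter.

*The optimum.* The actions $a_i(0)=\sigma_i$ give $\Lambda=O(1/n)$ by (13). From time $2$ on, the expected fraction of bad agents grows by a factor of at most $1+L$ per step. Dominated convergence gives $V^*\ge-o(1)$.

*A sampling policy.* Its actions $x\in\{\pm1\}^n$ at time $0$ are based on at most $T+1$ rounds. The initial states and the degrees carry no information about $\sigma$. Under the hypotheses of the theorem, Lemma E.1 gives $\mathbb E\langle x,\sigma\rangle^2\le\mathbb E\|\Pi_x\sigma\|^2=o(1)$. By (13), the average loss at time $1$ is
$$\tfrac12\|Ax+\lambda x\|_1\ge\tfrac12\langle x,Ax+\lambda x\rangle\ge\tfrac\lambda2\big(1-\langle x,\sigma\rangle^2\big)-O(1/n).$$
This is at least $\lambda/3$ with probability $1-o(1)$. If $L=0$, then $\omega(\lambda)=\lambda/(1-\gamma)$ and the theorem follows.

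Let $L>0$, and let $f_t$ be the fraction of bad agents at time $t$. It is nondecreasing, and its conditional variance at each step is at most $1/n$. Thus $f_2\ge\underline f:=\min\{L,1\}\lambda/4$ with probability $1-o(1)$.

The matrix $A$ is doubly stochastic with entries at most $3/n$, so $g_i(\mathsf{bad})\le3f_t$. If $t\ge2$ and $f_t\le f_*:=1/(6(1+L))$, the conditional mean of $f_{t+1}$ is therefore at least
$$f_t+L(f_t-3f_t^2)\ge(1+L)f_t(1-3f_t)\ge\varphi(f_t),\qquad \varphi(f):=\frac{(1+L)f}{1+6f}.$$
The map $\varphi$ is increasing and continuous. By induction, for each fixed $t\ge2$ and with probability $1-o(1)$,
$$f_t\ge\min\{f_*,\varphi^{\circ(t-2)}(\underline f)\}-o(1).$$
Since $1/\varphi(f)=(1/f+6)/(1+L)$, the iterates satisfy $1/\varphi^{\circ j}(\underline f)\le(1+L)^{-j}/\underline f+6/L$. Hence, for some $c(L)>0$ and every fixed $t\ge2$,
$$\mathbb Ef_t\ge c(L)\min\{1,(1+L)^t\lambda\}-o(1).$$

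The terms $t=0,1$ of $\omega(\lambda)$ are together at most $2\gamma^{-2}$ times the term $t=2$. Summing with discount, the gap averaged over $\sigma$ is at least $c_0\,\omega(\lambda)$ for large $n$, where $c_0$ depends only on $\gamma$ and $L$. Some $\sigma$ has a gap at least as large as this average. ∎
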